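**Highlights**

Claude

*Autonomous unpublished manuscript*

- For bounded i.i.d. returns, one validation radius covers all long-only portfolios and depends only logarithmically on the number of assets.
- At fixed accuracy and tail level, polynomially many audits replace an exponential cover.
- Two audits chosen from the data either reject the engines or remove the coverage term from the regret certificate.
- On the simplex, lower bounds match the sample and audit rates in a stated parameter range.

# Validation Length and Audit Size for Uniform Expected Shortfall Regret Bounds

**Abstract**

A validation procedure due to Fan approximates the true Expected Shortfall regret of every feasible portfolio using $J$ audit portfolios and $T$ observations. On the simplex, its error bound is trivial unless $J$ is exponential in the number $n$ of assets. We improve its statistical and coverage rates under the same model: long-only portfolios and i.i.d. returns bounded by $\bar R$. At tail probability $p$ and fixed confidence, empirical Expected Shortfall has uniform error $O(\bar R\sqrt{\kappa/(pT)})$, where $\kappa\asymp\log n\,[\log(2/p)+\log\log(n+2)]$. An explicit library of at most $n^k$ audits in the simplex has coverage error at most $2\bar R\sqrt{2\log(1/p)/k}$. We also prove lower bounds that hold even when the risk engine is exactly correct. On the simplex, for sufficiently small $p$, $1/p\le n\le e^{1/p}$ and $n\le J\le e^{\sqrt n}$, the smallest uniform error that can be certified from $J$ pre-specified audits has order
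$$\bar R\min\Bigg\{1,\sqrt{\frac{\log n\,\log(1/p)}{\min\{pT,\log J\}}}\Bigg\}.$$
The constants are not optimized.

*Keywords:* Expected Shortfall, model validation, minimax regret, uniform convergence, lower bounds

## 1. Introduction

A portfolio optimizer relies on a risk model throughout the feasible set, but a validation exercise tests that model on finitely many portfolios and observations. For Expected Shortfall (ES), only the worst fraction $p$ of the observations enters each test, and these observations change from one portfolio to another.

Fan (n.d.) gives a finite-sample link between validation and optimization. Convex aggregations of fixed risk engines are accepted if they reproduce the empirical ES differences on an audit library $\mathcal B$ of size $J$, up to a tolerance $\delta$ and a statistical margin. Let $\widehat F$ be the largest regret under an accepted aggregation, and let $r_0$ be the true regret. The main theorem of that paper, its Theorem 6.1, states that with probability at least $1-\beta$ either all aggregations are rejected or
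$$\sup_{x\in\mathcal X}|\widehat F(x)-r_0(x)|\le\delta+\frac{8\bar R}{p}\sqrt{\frac{\log(2J/\beta)}{2T}}+4\bar R\,h(\mathcal B,\mathcal X).\tag{1.1}$$
Here $h$ is the $\ell_1$ covering radius of the library in the feasible set $\mathcal X$.

Sharper statistical tools address parts of this bound. For a single bounded loss, the estimation error has order $(pT)^{-1/2}$ (Wang and Gao, 2010), and Mhammedi et al. (2020) give PAC-Bayesian bounds. Applying the single-loss bound on an $\ell_1$ cover of the simplex costs a factor of at least order $\sqrt n$. The contraction bound of Lee et al. (2020) avoids that factor, but its order on the simplex is $\bar Rp^{-1}\sqrt{\log n/T}$. The uniform bounds of Mulumudi et al. (2026), which allow heavy tails, also have the prefactor $1/p$.

These results leave open how many observations and audits a statement like (1.1) requires. On the simplex, an error of $\varepsilon\bar R$ in (1.1) needs $\log J\gtrsim n$ and $T\gtrsim n/(p^2\varepsilon^2)$; see Remark 2.1. In the parameter range given in (iv) below, we show that the correct requirements are
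$$pT\asymp\frac{\log n\,\log(1/p)}{\varepsilon^2},\qquad \log J\asymp\frac{\log n\,\log(1/p)}{\varepsilon^2}.$$

All results assume long-only portfolios and bounded i.i.d. returns. We make four contributions.

- (i) We prove a validation radius of order $\bar R\sqrt{(\kappa+\log(1/\beta))/(pT)}$ that holds simultaneously on the simplex, with $\kappa\asymp\log n\,[\log(2/p)+\log\log(n+2)]$. It has no $\log T$ factor and needs no density assumption at the quantile.
- (ii) We replace the last term of (1.1) by $2\bar R\sqrt{2\log(1/p)/k}$, using at most $n^k$ audits. These audits lie in the simplex but need not satisfy further portfolio constraints.
- (iii) For any feasible polytope and any feasible library, we show that two additional audits either reject the engines or certify the selected portfolio with no coverage term.
- (iv) We prove lower bounds on the simplex. At fixed confidence, (i) has the optimal order among all estimators when $\max\{17,1/p\}\le n\le e^{1/p}$. If also $p$ is sufficiently small and $n\le J\le e^{\sqrt n}$, the combination of (i) and (ii) has the optimal order among procedures based on $J$ pre-specified audits.

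The closest analogue of (i) is the margin bound for voting classifiers of Larsen and Schalburg (2025), which contains a similar product of logarithms. That bound compares two thresholds separated by a margin. For ES, losses at every distance above the threshold contribute, and adding the bounds for the separate scales loses a logarithmic factor. Li et al. (2026) obtain nearly tight Rademacher bounds in the related setting of sparsely activated networks.

Several ideas in our proofs come from earlier work. The encoding in Lemma 3.1 is a multiplicative-weights mistake bound in the tradition of Littlestone (1988). Burstein et al. (2026a,b) use entropic descent and hierarchical online compression for bounded orthonormal systems. Audibert and Bousquet (2007) combine chaining with a change of measure. Our additional steps assign each exceedance to the scale at which it is first detected, and then convert the resulting bound to ES by a differential inequality. The audit library uses Maurey's sampling argument (Pisier, 1981). The lower bounds adapt the subspace construction of Błasiok et al. (2019) and the grouping argument of Montgomery-Smith (1990).

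Section 2 fixes the setting. Sections 3 and 4 treat estimation and coverage, and Section 5 derives the regret guarantees. Section 6 proves the lower bounds. Section 7 states the limitations and concludes.

## 2. Portfolio environment and validation procedure

### 2.1. Portfolios and risk engines

Let $n\ge2$, let $\Delta_n$ be the probability simplex, and let $\mathcal X\subseteq\Delta_n$ be a nonempty polytope. Fix $p=1-\alpha\in(0,1)$. For a bounded loss $Y$,
$$\mathrm{ES}_\alpha(Y)=\min_{\zeta\in\mathbb R}\Big\{\zeta+\frac1p\,\mathbb E[Y-\zeta]_+\Big\}.\tag{2.1}$$
The minimum is attained at any $\alpha$-quantile. ES is monotone, subadditive and positively homogeneous, and it equals the average of the quantiles above level $\alpha$ (Rockafellar and Uryasev, 2002).

Let $\mathcal P$ be the set of laws of a return vector $R\in[-\bar R,\bar R]^n$. For $P\in\mathcal P$ and $x\in\Delta_n$, put $f_P(x)=\mathrm{ES}^P_\alpha(-x^\top R)$. The true risk is $f_0=f_{P_0}$. The engines are $f_m=f_{P_m}$ for $m=1,\dots,M$, and their aggregations are $f_q=\sum_m q_mf_m$ for $q\in\Delta_M$.

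### 2.2. Assumptions

**Assumption 2.1** (Boundedness). *The true law $P_0$ and the finitely supported engine laws $P_1,\dots,P_M$ belong to $\mathcal P$.*

**Assumption 2.2** (Validation sample). *The engines are fixed, and the observations $R_1,\dots,R_T$ are i.i.d. with law $P_0$.*

Write $\widehat f$ for the ES function of the empirical law. In all proofs we rescale to $\bar R=1$ and work with the loss vector $Z=-R$.

### 2.3. Discrepancy, acceptance and regret

The following definitions are those of Fan (n.d.), except that audits may lie anywhere in $\Delta_n$. For nonempty $A\subseteq\Delta_n$, let
$$d_A(f,g)=\sup_A(f-g)-\inf_A(f-g),\qquad r_f=f-\min_{\mathcal X}f.$$
We write $r_0$ and $r_q$ for the regrets of $f_0$ and $f_q$. The discrepancy satisfies the triangle inequality, and
$$\tfrac12\,d_{\mathcal X}(f,g)\le\sup_{\mathcal X}|r_f-r_g|\le d_{\mathcal X}(f,g).\tag{2.2}$$
The left inequality holds because $r_f-r_g$ and $f-g$ differ by a constant. The right one, Fan's Lemma 3.1, holds because $\min f-\min g$ lies between the extreme values of $f-g$.

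For a finite nonempty library $\mathcal B$, a tolerance $\delta\ge0$ and a radius $e$, define
$$\widehat{\mathcal Q}(\mathcal B)=\{q\in\Delta_M:d_{\mathcal B}(f_q,\widehat f)\le\delta+2e\},\qquad \widehat F=\sup_{q\in\widehat{\mathcal Q}(\mathcal B)}r_q,\qquad \widehat V=\min_{\mathcal X}\widehat F.\tag{2.3}$$
The engines are rejected if $\widehat{\mathcal Q}(\mathcal B)$ is empty.

**Remark 2.1** (The covering term). Let $\mathcal X=\Delta_n$ and $k=\lfloor n/2\rfloor$. Let $x_S$ be the equally weighted portfolio on a uniformly random set $S$ of $k$ assets. For $b\in\Delta_n$,
$$\|x_S-b\|_1=2-2\sum_{i\in S}\min\{b_i,1/k\}.$$
The sum has mean at most $1/2$. By the inequality of Hoeffding (1963) for sampling without replacement, it exceeds $3/4$ with probability at most $e^{-k/8}$. Hence $h(\mathcal B,\Delta_n)\ge1/2$ whenever $J<e^{k/8}$. In that case (1.1) is weaker than the trivial bound $2\bar R$.

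## 3. A validation radius for all portfolios

Set
$$\bar n=n+2,\qquad K=\lceil\log_2\bar n\rceil,\qquad \rho=\frac{p}{(K+1)^2},\qquad \kappa=\log\bar n\cdot\log\frac4\rho.\tag{3.1}$$
Then $K\ge2$, $4/\rho\ge36/p$ and $\kappa>4$.

We use three standard inequalities.

- *Hoeffding's lemma.* If $Y\in[-1,1]$, then $\log\mathbb Ee^{\lambda Y}\le\lambda\mathbb EY+\lambda^2/2$ for all real $\lambda$.
- *Change of measure.* For probability laws $Q,\pi$ and $Y\ge0$, we have $\mathbb E_QY\le\mathrm{KL}(Q\|\pi)+\log\mathbb E_\pi e^Y$.
- *Talagrand's inequality* (Talagrand, 1988). If $\sigma$ is uniform on $\{-1,1\}^m$ and $C\subseteq\mathbb R^m$ is convex, then $\mathbb E\exp(\operatorname{dist}(\sigma,C)^2/8)\le1/\mathbb P(\sigma\in C)$. The distance is Euclidean.

### 3.1. Encoding a portfolio at successive scales

Fix $a_1,\dots,a_T\in[-1,1]^{\bar n}$. For $x\in\Delta_{\bar n}$, let $v(x)=(a_t^\top x)_{t\le T}$. Put $s_j=2^{-j}$ for $j\ge0$ and $w_j=s_j^2\max\{1,2^{j-K}\}$ for $j\ge1$. These weights satisfy
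$$w_j\ge s_j^2,\qquad w_{j+1}\le\frac{w_j}2,\qquad \sum_{j\ge1}w_j\le\frac12,\qquad \sum_{j\ge1}jw_j\le1,\qquad \sum_{j\ge1}\frac{s_j^2}{w_j}=K+1.\tag{3.2}$$

**Lemma 3.1** (Multiscale encoding). *There are laws $\pi$ and $Q_x$, $x\in\Delta_{\bar n}$, on infinite sequences of records, each record taken from a countable set, with the following properties. The first $j$ records determine a vector $u^j\in\mathbb R^T$ by a rule that does not involve $x$. For every $x$ and $j\ge1$, $Q_x$-almost surely,*
$$\sum_t(v_t(x)-u^j_t)^2\,\mathbf 1\{|v_t(x)-u_t^j|>s_j\}\le\rho Ts_j^2\,\mathbf 1\{j\le K\}.\tag{3.3}$$
*If $\mathrm{KL}_j$ is the relative entropy of $Q_x$ with respect to $\pi$ on the first $j$ records, then*
$$\sum_{j\ge1}w_j\mathrm{KL}_j\le4\kappa+4.\tag{3.4}$$

*Proof.* We first describe $Q_x$. Start with the uniform vector $y\in\Delta_{\bar n}$, and carry $y$ forward from one stage to the next. At stage $j\le K$, compute
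$$\varepsilon=v(x)-v(y),\qquad W=\sum_t\varepsilon_t^2\,\mathbf 1\{|\varepsilon_t|>s_j\}.$$
If $W\le\rho Ts_j^2$, write the symbol "stop", set $u^j=v(y)$ and end the stage. Otherwise, draw $t$ with probability $\varepsilon_t^2\mathbf 1\{|\varepsilon_t|>s_j\}/W$ and write the symbol $(t,\operatorname{sgn}\varepsilon_t)$. Then multiply each $y_i$ by $\exp(s_j\operatorname{sgn}(\varepsilon_t)a_{ti})$, normalize, and repeat. The record of the stage is the word written.

For an update, put $z=|\varepsilon_t|/s_j>1$. By Hoeffding's lemma, the update lowers $\mathrm{KL}(x\|y)$ by at least
$$s_j|\varepsilon_t|-s_j^2/2\ge s_j^2z/2.$$
Initially $\mathrm{KL}(x\|y)\le\log\bar n$. Thus every stage ends, and
$$\sum_{j\le K}s_j^2\sum_{\text{updates at stage }j}z\le2\log\bar n.\tag{3.5}$$

For $j>K$, fix an $s_j$-net of $\Delta_{\bar n}$ in $\ell_1$ with at most $(1+2/s_j)^{\bar n}\le2^{(j+2)\bar n}$ points. Record a net point $y$ nearest to $x$, and set $u^j=v(y)$. Property (3.3) now holds at every stage.

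Under $\pi$, the stages are independent. At stage $j\le K$, symbols are drawn independently until the first "stop". That symbol has probability $1/2$, and each pair $(t,\pm)$ has probability $1/(4T)$. At stage $j>K$, the net point is uniform. The same update rule defines $u^j$ from any such records.

The log-likelihood ratio of an update is at most $\log(4z^2/\rho)\le z\log(4/\rho)$, because $\log z\le z-1$ and $\log(4/\rho)\ge2$. That of a stop is $\log2$. Stage $j$ therefore contributes at most
$$\ell_j=\begin{cases}\log2+\log(4/\rho)\sum_{\text{updates at stage }j}z,&j\le K,\\ (j+2)\bar n\log2,&j>K.\end{cases}$$
Using (3.5), $\bar n\le2^K$ and $K\ge2$, we obtain
$$\sum_jw_j\ell_j\le2\kappa+\tfrac13\log2+2^{-K}(K+4)\log2\le2\kappa+2.$$
Finally, $\mathrm{KL}_j\le\sum_{i\le j}\mathbb E_{Q_x}\ell_i$ and $\sum_{j\ge i}w_j\le2w_i$. This gives (3.4). $\square$

### 3.2. Random sign sums with few exceedances

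**Proposition 3.1** (Exceedance-sensitive bound). *Let $N(x)=|\{t:v_t(x)>0\}|$. There is a function $\Xi:\{-1,1\}^T\to[1,\infty)$, with mean at most $3$ under uniform signs, such that for all $\sigma\in\{-1,1\}^T$ and $x\in\Delta_{\bar n}$,*
$$\Big|\sum_t\sigma_t[v_t(x)]_+\Big|\le72\sqrt{(\kappa+\log\Xi(\sigma))\,(N(x)+pT)}.\tag{3.6}$$

*Proof. Step 1: assign exceedances to scales.* Given a sequence of records, put $u^0=0$ and define
$$\tau(t)=\inf\{j\ge1:u_t^j>2s_j\},\qquad S_j=\{t:\tau(t)=j\},\qquad \psi_t^j=[-u_t^j]_+\mathbf 1\{\tau(t)\le j\}.$$
The sets $S_j$ are disjoint. Both $S_j$ and $\psi^j$ are determined by the first $j$ records. Let $S=\bigcup_jS_j$.

Fix $x$, write $v=v(x)$ and $\mu=N(x)+pT$, and draw the records from $Q_x$. Let $\|\cdot\|_A$ denote the Euclidean norm on the coordinates in $A$. By (3.3), and by $|v_t|\le1$ when $j=0$,
$$\|v-u^j\|_A\le s_j\sqrt{|A|+\rho T\,\mathbf 1\{j\le K\}}\qquad(j\ge0).\tag{3.7}$$
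The set $E=\{t:|v_t-u_t^j|>s_j\text{ for some }j\}$ has at most $K\rho T$ elements, and $u^j\to v$.

If $t\notin S$, then $v_t\le0$. If $t\in S_j\setminus E$, then $v_t>s_j$, so $u_t^i>0$ for all $i\ge j$. It follows that $|S|\le N(x)+K\rho T\le\mu$, that each $\psi^j$ vanishes outside $E$, and that
$$[v_t]_+=v_t\mathbf 1\{t\in S\}+\sum_{j\ge1}(\psi^j_t-\psi_t^{j-1}).\tag{3.8}$$

For $t\in S_j$ we have $u_t^j>0$ and $u_t^{j-1}\le4s_j$. Hence
$$|v_t|\le4s_j+|v_t-u_t^{j-1}|+|v_t-u_t^j|.$$
By (3.7), $\|v\|_{S_j}\le7s_j\sqrt{|S_j|+\rho T\mathbf 1\{j\le K+1\}}$. Therefore
$$\sum_j\frac{\|v\|_{S_j}^2}{w_j}\le49\big(N(x)+(2K+1)\rho T\big)\le49\mu.\tag{3.9}$$

If $\tau(t)\ge j$, then $\psi^j_t=\psi_t^{j-1}=0$. Otherwise $|\psi_t^j-\psi_t^{j-1}|\le|u_t^j-u_t^{j-1}|$. Applying (3.7) with $A=E$ gives $\|\psi^j-\psi^{j-1}\|_2\le3s_j\sqrt{(K+1)\rho T}$. By (3.2),
$$\sum_j\frac{\|\psi^j-\psi^{j-1}\|_2^2}{w_j}\le9(K+1)^2\rho T\le9\mu.\tag{3.10}$$

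*Step 2: correct the signs one block at a time.* This step uses an arbitrary fixed sequence of records and does not involve $x$. Let
$$\mathcal H=\Big\{\sqrt{\kappa/(2^ipT)}:i=0,1,\dots,\lceil\log_2(2/p)\rceil\Big\}.$$
Then $|\mathcal H|\le3/p$, so $\log(4|\mathcal H|)\le\kappa$. For $\eta\in\mathcal H$, define the convex function
$$\Phi(g)=\log\sum_{i\le\bar n}\exp\Big(\eta\sum_tg_ta_{ti}\Big),\qquad g\in\mathbb R^T.$$
Extend vectors in $\mathbb R^{S_j}$ by zero. Starting from $g^0=0$, let
$$C_j=\{\phi\in\mathbb R^{S_j}:\Phi(g^{j-1}+\phi)\le\Phi(g^{j-1})+\eta^2|S_j|/2+s_j\}.$$
This set is closed, convex and contains $0$. Obtain $g^j$ by adding to $g^{j-1}$ the Euclidean projection of $\sigma_{S_j}$ onto $C_j$.

The vector $g^{j-1}$ and the set $C_j$ depend only on the signs in $S_1\cup\dots\cup S_{j-1}$. Condition on those signs. Hoeffding's lemma gives
$$\mathbb E\exp\{\Phi(g^{j-1}+\sigma_{S_j})-\Phi(g^{j-1})\}\le e^{\eta^2|S_j|/2}.$$
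By Markov's inequality, $\mathbb P(\sigma_{S_j}\in C_j)\ge1-e^{-s_j}\ge2^{-j-1}$. Talagrand's inequality yields
$$\mathbb E\exp\{\operatorname{dist}(\sigma_{S_j},C_j)^2/8\}\le2^{j+1}.$$

Let $D_j$ be the largest of these distances, over $\eta\in\mathcal H$, and of the number
$$\frac{|\langle\sigma,\psi^j-\psi^{j-1}\rangle|}{\|\psi^j-\psi^{j-1}\|_2},$$
with $0/0=0$. It is a function of $\sigma$ and the first $j$ records. A normalized sign sum $Y$ has even moments bounded by the Gaussian ones, so $\mathbb Ee^{Y^2/8}\le2$. Thus $\mathbb E_\sigma e^{D_j^2/8}\le4|\mathcal H|2^j$. Define
$$\Xi_0(\sigma)=\sum_{j\ge1}\frac{\mathbb E_\pi e^{D_j^2/8}}{4|\mathcal H|\,4^j},\qquad \Xi(\sigma)=1+\Xi_0(\sigma)+\Xi_0(-\sigma).$$
Then $\mathbb E\,\Xi_0\le1$ and $\mathbb E\,\Xi\le3$.

*Step 3: combine the scales.* Fix $\sigma$ and $x$, and put $\Theta=\kappa+\log\Xi(\sigma)$. Change of measure gives
$$\mathbb E_{Q_x}D_j^2\le8(\mathrm{KL}_j+j\log4+\Theta).$$
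By (3.2), (3.4) and $\kappa>4$,
$$\mathbb E_{Q_x}\sum_jw_jD_j^2\le8(4\kappa+4+\log4+\Theta/2)\le49\Theta.\tag{3.11}$$

Since $pT\le\mu\le2T$, some $\eta\in\mathcal H$ satisfies $\sqrt{\kappa/(2\mu)}\le\eta\le\sqrt{\kappa/\mu}$. Use this $\eta$. Only finitely many $S_j$ are nonempty, so $g^j$ is eventually equal to a vector $g$ supported on $S$. Summing the inequalities that define the sets $C_j$ gives
$$\langle g,v\rangle\le\frac{\Phi(g)}\eta\le\frac{\log\bar n+1}\eta+\frac{\eta\mu}2\le2\sqrt{\kappa\mu},$$
where we used $\log\bar n+1\le\kappa$. Also $\|\sigma-g\|_{S_j}\le D_j$. Equations (3.8)–(3.10) and Cauchy–Schwarz now give
$$\begin{aligned}\sum_t\sigma_t[v_t]_+&\le\langle g,v\rangle+\sum_jD_j\big(\|v\|_{S_j}+\|\psi^j-\psi^{j-1}\|_2\big)\\&\le2\sqrt{\kappa\mu}+10\sqrt\mu\,\Big(\sum_jw_jD_j^2\Big)^{1/2}.\end{aligned}$$
The left side does not depend on the records. Averaging over $Q_x$ and using (3.11) bounds it by $72\sqrt{\Theta\mu}$. The same argument for $-\sigma$ proves (3.6). $\square$

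### 3.3. From excess losses to Expected Shortfall

A threshold that is rarely exceeded under the true law may be exceeded much more often in the sample, or conversely. The next lemma handles this without comparing quantiles.

**Lemma 3.2** (Tail comparison). *For losses $Y_1,Y_2\in[-1,1]$, let $G_i(\zeta)=\mathbb E[Y_i-\zeta]_+$ and $H_i(\zeta)=\mathbb P(Y_i>\zeta)$. Suppose that $\lambda>0$ and*
$$(G_1-G_2)^2\le\lambda(H_1+H_2+2p)\quad\text{on }[-1,1].$$
*Then $|\mathrm{ES}_\alpha(Y_1)-\mathrm{ES}_\alpha(Y_2)|\le4\sqrt{\lambda/p}$.*

*Proof.* The hypothesis also holds for $\zeta>1$, where both $G_i$ vanish. Let $\zeta_0\in[-1,1]$ be an $\alpha$-quantile of $Y_2$, so that $H_2\le p$ on $[\zeta_0,\infty)$. The Lipschitz function $D=G_1-G_2$ has derivative $H_2-H_1$ almost everywhere. Hence
$$D'\le4p-D^2/\lambda\quad\text{a.e. on }[\zeta_0,\infty).$$

We claim that $D(\zeta)\le3\sqrt{p\lambda}$ for some $\zeta$ in $I=[\zeta_0,\zeta_0+\sqrt{\lambda/p}]$. Otherwise $U=D-2\sqrt{p\lambda}$ exceeds $\sqrt{p\lambda}$ on $I$ and satisfies $U'\le-U^2/\lambda$ there. Then $(1/U)'\ge1/\lambda$. Integration gives $1/U\ge1/\sqrt{p\lambda}$ at the right endpoint, a contradiction.

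At such a point $\zeta$, formula (2.1) and the monotonicity of $G_2$ give
$$\mathrm{ES}_\alpha(Y_1)\le\zeta_0+\sqrt{\lambda/p}+\frac{G_2(\zeta_0)+3\sqrt{p\lambda}}p=\mathrm{ES}_\alpha(Y_2)+4\sqrt{\lambda/p}.$$
The hypothesis is symmetric in the two losses, so the reverse bound also holds. $\square$

### 3.4. Simultaneous validation error

For $\beta\in(0,1)$, define
$$e_T^*=815\,\bar R\sqrt{\frac{\kappa+\log(3/\beta)}{pT}},\qquad \mathcal E_T=\Big\{\sup_{x\in\Delta_n}|\widehat f(x)-f_0(x)|\le e_T^*\Big\}.\tag{3.12}$$

**Theorem 3.1** (Uniform validation radius). *Under Assumptions 2.1 and 2.2, $\mathbb P(\mathcal E_T)\ge1-\beta$.*

*Proof.* For $x\in\Delta_n$ and $\zeta\in[-1,1]$, let $G=\mathbb E[x^\top Z-\zeta]_+$ and $H=\mathbb P(x^\top Z>\zeta)$. Denote their empirical versions by $\widehat G,\widehat H$. Denote those computed from an independent copy of the sample by $\widetilde G,\widetilde H$. Put
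$$Y=\sup_{x,\zeta}\frac{T(\widehat G-\widetilde G)^2}{2\cdot144^2\,(\widehat H+\widetilde H+2p)}.$$

Draw uniform signs $\sigma_t$, and exchange the $t$-th observations of the two samples when $\sigma_t=-1$. This preserves the law of $Y$ and leaves each denominator unchanged. Note that
$$\tfrac12(x^\top Z_t-\zeta)=(Z_t,1,-1)^\top\Big(\frac x2,\frac{1-\zeta}4,\frac{1+\zeta}4\Big),$$
and that the last vector belongs to $\Delta_{\bar n}$. Conditionally on both samples, Proposition 3.1 therefore applies to each, with functions $\Xi$ and $\widetilde\Xi$. By Cauchy–Schwarz, the exchanged value of $T|\widehat G-\widetilde G|$ is at most
$$144\sqrt{\big(2\kappa+\log(\Xi\widetilde\Xi)\big)\,T\,(\widehat H+\widetilde H+2p)}.$$
So the exchanged value of $Y$ is at most $\kappa+\frac12\log(\Xi\widetilde\Xi)$. It follows that $\mathbb Ee^Y\le3e^\kappa$.

By Jensen's and Markov's inequalities, with probability at least $1-\beta$,
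$$\mathbb E[Y\mid Z_1,\dots,Z_T]\le\kappa+\log(3/\beta).$$
On this event, average over the second sample and apply Cauchy–Schwarz. For all $x$ and $\zeta$, we get
$$(\widehat G-G)^2\le\lambda(\widehat H+H+2p),\qquad \lambda=\frac{2\cdot144^2\,(\kappa+\log(3/\beta))}T.$$
Lemma 3.2 completes the proof, since $4\cdot144\sqrt2<815$. $\square$

## 4. From audit portfolios to the full domain by averaging

### 4.1. The audit library

Choose $c_1,\dots,c_{n'}\in\Delta_n$ whose convex hull contains $\mathcal X$. For an integer $k\ge1$, let
$$\mathcal B_k=\Big\{\frac{c_{i_1}+\dots+c_{i_k}}k:1\le i_1,\dots,i_k\le n'\Big\}.\tag{4.1}$$
The unit vectors are always an admissible choice, and give $|\mathcal B_k|=\binom{n+k-1}k\le n^k$. Choosing the vertices of $\mathcal X$ makes every audit feasible.

For $x=\sum_i\lambda_ic_i\in\mathcal X$ with $\lambda\in\Delta_{n'}$, let $b_x\in\mathcal B_k$ be the average of $k$ independent draws from the $c_i$ with probabilities $\lambda_i$. The audit $b_x$ may be far from $x$ in $\ell_1$, but its expected risk is close to that of $x$.

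### 4.2. Audit-to-domain transfer

**Lemma 4.1** (Risk of a sampled audit). *Let $\omega_k=\bar R\sqrt{2\log(1/p)/k}$. For every $P\in\mathcal P$ and $x\in\mathcal X$,*
$$0\le\mathbb Ef_P(b_x)-f_P(x)\le\omega_k.$$

*Proof.* The left inequality follows from convexity and $\mathbb Eb_x=x$. For $s>0$, insert $[u]_+\le e^{su-1}/s$ into (2.1) and minimize over $\zeta$. This gives the known entropic bound (Ahmadi-Javid, 2012)
$$\mathrm{ES}_\alpha(Y)\le s^{-1}\log\big(\mathbb Ee^{sY}/p\big).\tag{4.2}$$
Subadditivity gives $f_P(b_x)-f_P(x)\le\mathrm{ES}_\alpha((b_x-x)^\top Z)$ for each value of $b_x$. For each value of $Z$, Hoeffding's lemma gives $\mathbb E_{b_x}e^{s(b_x-x)^\top Z}\le e^{s^2/(2k)}$. By (4.2) and Jensen's inequality,
$$\mathbb Ef_P(b_x)-f_P(x)\le\frac s{2k}+\frac{\log(1/p)}s.$$
Take $s=\sqrt{2k\log(1/p)}$. $\square$

**Theorem 4.1** (Coverage bound). *Under Assumption 2.1, every $q\in\Delta_M$ satisfies*
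$$d_{\mathcal X}(f_q,f_0)\le d_{\mathcal B_k}(f_q,f_0)+2\omega_k.$$

*Proof.* Lemma 4.1 holds for $f_0$ and, by averaging, for $f_q$. Thus $g=f_q-f_0$ satisfies $|g(x)-\mathbb Eg(b_x)|\le\omega_k$ on $\mathcal X$. The expectation lies between the smallest and largest values of $g$ on $\mathcal B_k$. $\square$

## 5. Minimax-regret guarantees

From now on, (2.3) is used with $e=e_T^*$.

### 5.1. Uniform regret bound

**Theorem 5.1** (Uniform regret approximation). *Suppose Assumptions 2.1 and 2.2 hold, and use the library $\mathcal B_k$. On the event $\mathcal E_T$, which has probability at least $1-\beta$, every $q$ with $d_{\mathcal B_k}(f_q,f_0)\le\delta$ is accepted. On the same event, if the engines are not rejected, then*
$$\boxed{\ \sup_{x\in\mathcal X}|\widehat F(x)-r_0(x)|\le\Gamma_T^*:=\delta+4e_T^*+2\bar R\sqrt{\frac{2\log(1/p)}k}.\ }\tag{5.1}$$

*Proof.* On $\mathcal E_T$ we have $d_{\mathcal B_k}(\widehat f,f_0)\le2e_T^*$. The triangle inequality gives the first claim. It also shows that every accepted $q$ has $d_{\mathcal B_k}(f_q,f_0)\le\delta+4e_T^*$. By Theorem 4.1 and (2.2), $|r_q-r_0|\le\Gamma_T^*$ on $\mathcal X$. Take the supremum over the accepted $q$. $\square$

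### 5.2. A certificate without a coverage term

The event $\mathcal E_T$ covers all portfolios, so audits may be chosen after the sample is seen. Let $\mathcal B\subseteq\mathcal X$ be any library with $\widehat{\mathcal Q}(\mathcal B)\ne\emptyset$, and define $\widehat F,\widehat V$ from it. Choose $\widehat x\in\mathcal X$ with $\widehat F(\widehat x)\le\widehat V+\xi$. Let $\widetilde x$ minimize $\widehat f$ over $\mathcal X$, which takes one linear program. Comparison with a sample optimum is a standard device for bounding optimality gaps (Mak et al., 1999).

**Corollary 5.2** (Two additional audits). *Let $\mathcal B^+=\mathcal B\cup\{\widehat x,\widetilde x\}$. On $\mathcal E_T$, the following statements hold.*

*(a) If $\widehat{\mathcal Q}(\mathcal B^+)=\emptyset$, then no aggregation satisfies $d_{\mathcal X}(f_q,f_0)\le\delta$.*

*(b) Otherwise, $r_0(\widehat x)\le\widehat V+\xi+\delta+4e_T^*$.*

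*Proof.* An aggregation with $d_{\mathcal X}(f_q,f_0)\le\delta$ has $d_{\mathcal B^+}(f_q,\widehat f)\le\delta+2e_T^*$. This proves (a). For (b), take $q\in\widehat{\mathcal Q}(\mathcal B^+)\subseteq\widehat{\mathcal Q}(\mathcal B)$. By (2.2),
$$\begin{aligned}r_0(\widehat x)&\le\widehat f(\widehat x)-\widehat f(\widetilde x)+2e_T^*\\&\le f_q(\widehat x)-f_q(\widetilde x)+\delta+4e_T^*\\&\le\widehat F(\widehat x)+\delta+4e_T^*.\qquad\square\end{aligned}$$

## 6. Lower bounds

Throughout this section, $\mathcal X=\Delta_n$.

### 6.1. Valid rules

A *validation rule* knows the engines and observes a statistic of the sample. It either rejects or reports a function $\widehat F$ and a number $\widehat\Gamma$. It is *valid* if, under every $P_0\in\mathcal P$, the probability of a report with $\sup|\widehat F-r_0|>\widehat\Gamma$ is at most $\beta$.

A *$J$-audit rule* observes only the values of $\widehat f$ on a library of at most $J$ portfolios. The library is fixed before sampling and may depend on the engines.

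**Lemma 6.1** (Reduction to testing). *Let $P^0\in\mathcal P$, and let finitely many laws $P'\in\mathcal P$ each satisfy $d_{\mathcal X}(f_{P'},f_{P^0})\ge\gamma$. Suppose the law of the observed statistic under $P^0$ is within total variation distance $1/2$ of a mixture of its laws under the $P'$. Then, under $P^0$, a valid rule rejects or reports $\widehat\Gamma\ge\gamma/4$ with probability at least $1/2-2\beta$.*

*Proof.* Let $A$ be the event of a report with $\sup|\widehat F-r_{f_{P^0}}|\le\widehat\Gamma<\gamma/4$. By (2.2), such a report is false under each $P'$. So $A$ has probability at most $\beta$ under the mixture, and at most $1/2+\beta$ under $P^0$. Any other report with $\widehat\Gamma<\gamma/4$ is false under $P^0$, and false reports have probability at most $\beta$. $\square$

### 6.2. Validation length

**Theorem 6.1** (Statistical lower bound). *There is a universal $c>0$ with the following property. For $n\ge17$, $p\in(0,1)$ and $T\ge1$, there is a finitely supported $P^0\in\mathcal P$ such that, when the true law and the only engine law both equal $P^0$, every valid rule rejects or reports*
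$$\widehat\Gamma\ge c\bar R\min\Bigg\{1,\sqrt{\frac{\log n\,\log\min\{n,2/p\}}{pT}}\Bigg\}$$
*with probability at least $1/2-2\beta$. The rule may use the entire sample.*

*Proof.* Put
$$l=\lfloor\log_2(n-1)\rfloor\ge4,\qquad k=\min\{\lfloor l/4\rfloor,\lfloor\log_2(2/p)\rfloor\}\ge1,\qquad \theta=2^{k-1}p\le1.$$
Index $2^l$ of the assets by $u\in\mathbb F_2^l$. The remaining assets, of which there is at least one, always have zero loss. Under $P^0$, all losses vanish outside an event $A$ of probability $\theta$. On $A$, draw $y$ uniformly from $\mathbb F_2^l$ and set $Z_u=(-1)^{u\cdot y}$.

For a $k$-dimensional subspace $U$, let $x_U$ be the equally weighted portfolio on $U$. Its loss is the indicator of $A_U=A\cap\{y\in U^\perp\}$, and $P^0(A_U)=p/2$. Define
$$\phi_U=\frac{\mathbf 1_{A_U}-2^{-k}\mathbf 1_A}{1-2^{-k}},\qquad \varepsilon=\min\Big\{1,\sqrt{\frac{kl}{6pT}}\Big\},\qquad dP^U=(1+\varepsilon\phi_U)\,dP^0.$$
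This is a probability law because $\phi_U$ has mean zero and $|\phi_U|\le1$. We have $P^U(A_U)=(1+\varepsilon)p/2\le p$. So the ES of $x_U$ rises from $1/2$ to $(1+\varepsilon)/2$, while the ES of a zero-loss asset is unchanged. Hence $d_{\mathcal X}(f_{P^U},f_{P^0})\ge\varepsilon/2$.

If $\dim(U\cap V)=i$, then $P^0(A_U\cap A_V)=\theta2^{i-2k}$. Therefore
$$\mathbb E_{P^0}\phi_U\phi_V=\theta\,\frac{2^i-1}{(2^k-1)^2}\le p\,\frac{2^i-1}{2^k-1}\le\frac{pi}k,$$
where the last step uses convexity of $i\mapsto2^i-1$.

Let $U,V$ be independent uniform subspaces of dimension $k$. There are at most $2^{ik}$ linearly independent $i$-tuples in $U$, and each lies in $V$ with probability at most $2^{-i(l-k)}$. Thus $\mathbb P(\dim(U\cap V)\ge i)\le2^{-il/2}$. The chi-squared divergence of the uniform mixture of $(P^U)^{\otimes T}$ from $(P^0)^{\otimes T}$ is
$$\mathbb E_{U,V}\big(1+\varepsilon^2\mathbb E_{P^0}\phi_U\phi_V\big)^T-1\le\sum_{i\ge1}2^{-il/2}e^{il/6}\le\sum_{i\ge1}2^{-il/4}\le1.$$
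The total variation distance is therefore at most $1/2$. Apply Lemma 6.1 with $\gamma=\varepsilon/2$, and note that $kl\asymp\log n\,\log\min\{n,2/p\}$. $\square$

**Remark 6.1** (Optimality of the radius). Suppose an estimator of $f_0$ has uniform error at most $e$ with probability at least $1-\beta$ under every law. Reporting its regret function with $\widehat\Gamma=2e$ is a valid rule that never rejects. If $\max\{17,1/p\}\le n\le e^{1/p}$, then $\kappa\asymp\log n\,\log\min\{n,2/p\}$. In this range, for fixed $\beta<1/4$, no estimator improves the order of $\min\{2\bar R,e_T^*\}$.

### 6.3. Audit size

Let $c_0=e^{-1}6400^{-2}$. For $p\le1/15$, put $\nu=\lfloor\log_{15}(1/p)\rfloor$. Then $\nu\ge1$ and $\log(1/p)\le8\nu$.

**Theorem 6.2** (Coverage lower bound). *Let $p\le1/15$. There is a finitely supported $P^0\in\mathcal P$ with the following property. Suppose $k\ge1600\nu$ is an integer and $\mathcal B\subseteq\Delta_n$ has $1\le J<(c_0n/k)^{c_0k}$ elements. Then some $P'\in\mathcal P$ satisfies*
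$$f_{P'}=f_{P^0}\ \text{on }\mathcal B,\qquad d_{\mathcal X}(f_{P'},f_{P^0})\ge\bar R\sqrt{\nu/k}.$$
*The laws of $(\widehat f(b))_{b\in\mathcal B}$ under $P^0$ and $P'$ are within total variation distance $Je^{-pT/4}$.*

*Proof.* Under $P^0$, the loss vector is a uniform sign vector $\sigma\in\{-1,1\}^n$ with probability $1-p$, and is zero otherwise. We obtain $P'$ by replacing the zero scenario with $\varepsilon\mathbf 1_S$. Here $\varepsilon=5\sqrt{\nu/k}\le1/8$, and $S$ is a set of $k$ assets chosen below.

*Step 1: a lower bound on audit quantiles.* Write an audit as $b=b'+b''$, where $b'$ keeps its $\nu$ largest coordinates. Put
$$\theta(b)=\tfrac18\big(\|b'\|_1+\sqrt\nu\,\|b''\|_2\big).$$
Sort the coordinates in decreasing order, and split them into $\nu$ groups according to their rank modulo $\nu$. Each group contains one of the $\nu$ largest coordinates. The $i$-th element of any group is at least as large as each coordinate of rank $i\nu+1,\dots,(i+1)\nu$. So each group has Euclidean norm at least $\|b''\|_2/\sqrt\nu$. The group norms therefore sum to at least
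$$\max\{\|b'\|_1,\sqrt\nu\|b''\|_2\}\ge4\theta(b).$$

A sign sum with variance $s^2$ has fourth moment at most $3s^4$. By the Paley–Zygmund inequality and symmetry, it is at least $s/4$ with probability at least $(15/16)^2/6>1/7$. The groups are independent, so
$$(1-p)\,\mathbb P(b^\top\sigma\ge\theta(b))\ge\tfrac{14}{15}\,7^{-\nu}\ge2\cdot15^{-\nu}\ge2p.\tag{6.1}$$

*Step 2: choose $S$.* The set $I_b=\{i:b_i''>\|b''\|_2/(80\sqrt k)\}$ has at most $6400k$ elements. The hypothesis on $J$ implies $k<c_0n$. For a uniform $k$-set $S$ and $j=\lceil k/6400\rceil$,
$$\mathbb P(|S\cap I_b|\ge j)\le\binom kj\Big(\frac{6400k}n\Big)^j\le\Big(\frac k{c_0n}\Big)^j<\frac1J.$$
We can thus fix $S$ with $|S\cap I_b|<k/6400$ for every audit $b$. Use the definition of $I_b$ on $S\setminus I_b$ and Cauchy–Schwarz on $S\cap I_b$. This gives $\sum_{i\in S}b_i''\le\sqrt k\|b''\|_2/40$. Consequently,
$$0\le\varepsilon\,b^\top\mathbf 1_S\le\theta(b)\qquad(b\in\mathcal B).\tag{6.2}$$

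*Step 3: compare the risks.* Couple the two laws so that they differ only in the replaced scenario. By (6.2), $\max\{b^\top Z,\theta(b)\}$ is the same under both. If $\mathbb P(Y\ge\theta)\ge p$, then $Y$ and $\max\{Y,\theta\}$ have the same quantiles above level $\alpha$, and hence the same ES. By (6.1), the two ES functions agree on $\mathcal B$.

The same reasoning applies to the coupled empirical laws at an audit $b$, provided at least $pT$ observations are sign vectors with $b^\top\sigma\ge\theta(b)$. By (6.1) and Chernoff's bound, this fails with probability at most $e^{-pT/4}$. A union bound proves the total variation claim.

Finally, let $x_S$ be the equally weighted portfolio on $S$. Under $P'$, its loss equals $\varepsilon$ with probability at least $p$, so $f_{P'}(x_S)\ge5\sqrt{\nu/k}$. Under $P^0$, we have $\mathbb Ee^{sx_S^\top Z}\le e^{s^2/(2k)}$. By (4.2),
$$f_{P^0}(x_S)\le\sqrt{2\log(1/p)/k}\le4\sqrt{\nu/k}.$$
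The difference of the risk functions is zero on $\mathcal B$ and at least $\sqrt{\nu/k}$ at $x_S$. $\square$

### 6.4. The joint rate

**Corollary 6.3** (Matching bounds). *There are universal constants $c,C,p_0>0$ such that the following holds. Let $\mathcal X=\Delta_n$, $\beta=0.05$, $p\le p_0$, $1/p\le n\le e^{1/p}$ and $n\le J\le e^{\sqrt n}$. For $T\ge1$, put*
$$\Psi=\bar R\min\Bigg\{1,\sqrt{\frac{\log n\,\log(1/p)}{\min\{pT,\log J\}}}\Bigg\}.$$

*(a) There is a valid $J$-audit rule whose reports satisfy $\widehat\Gamma\le\delta+C\Psi$. If some aggregation has $d_{\mathcal X}(f_q,f_0)\le\delta$, the rule rejects with probability at most $0.05$.*

*(b) There is an exactly correct engine for which every valid $J$-audit rule rejects or reports $\widehat\Gamma\ge c\Psi$ with probability at least $0.4$.*

*Proof.* For (a), use the unit vectors in (4.1), with $k=\lfloor\log J/\log n\rfloor\ge\log J/(2\log n)$. Then $|\mathcal B_k|\le J$. The condition $n\le e^{1/p}$ gives $\kappa=O(\log n\,\log(1/p))$. Apply Theorem 5.1 and report $\min\{2\bar R,\Gamma_T^*\}$.

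For (b), if $pT\le8\log J$, apply Theorem 6.1. Otherwise $Je^{-pT/4}\le1/J\le1/2$. Choose
$$k=\max\Big\{1600\nu,\Big\lceil\frac{4\log J}{c_0\log n}\Big\rceil\Big\}.$$
We have $\nu\le\log n$, $\log J\le\sqrt n$ and $n\ge1/p_0$. For small enough $p_0$, it follows that $k\le c_0n^{2/3}$. Hence $(c_0n/k)^{c_0k}\ge n^{c_0k/3}>J$. Theorem 6.2 and Lemma 6.1 give the lower bound $\frac14\bar R\sqrt{\nu/k}$, which is at least $c\Psi$. $\square$

## 7. Limitations and conclusion

### 7.1. Constants

The constant in (3.12) is large, and we claim no numerical gain from this radius at conventional tail levels. Section 5 holds with any valid uniform radius in place of $e_T^*$, including that of Lee et al. (2020). Theorem 5.1 only needs a radius that is valid on the audits, so Fan's radius can also be used there.

### 7.2. Infeasible audits

Under portfolio constraints, the unit-vector library tests the engines outside $\mathcal X$. A small library cannot always avoid this. Let $n$ be even, let $\mathcal X=\{x\in\Delta_n:x_i\le2/n\}$, and take fewer than $\frac12e^{n/16}$ feasible audits. Hoeffding's inequality gives a set $S$ of $n/2$ assets with $|b^\top\mathbf 1_S-1/2|\le1/4$ for every audit $b$. The deterministic loss vectors $0$ and $\bar R\mathbf 1_S$ then have discrepancy $\bar R$ on $\mathcal X$, but at most $\bar R/2$ on the audits.

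### 7.3. Scope of optimality

We do not determine the statistical rate for all $n$ and $p$. For $n\ge17$ and $n>e^{1/p}$, our upper and lower bounds differ by a factor of order at most $\sqrt{1+\log\log n/\log(2/p)}$. For $17\le n<1/p$, the corresponding factor is $\sqrt{\log(1/p)/\log n}$. The lower bounds concern guarantees for all portfolios at once. They do not show that the single-portfolio certificate of Corollary 5.2 is optimal.

### 7.4. Conclusion

With bounded i.i.d. returns and long-only portfolios, uniform ES regret guarantees do not require an $\ell_1$ cover of the feasible set. On the simplex, in the range of Corollary 6.3, the attainable accuracy is set by the smaller of $pT$ and $\log J$, relative to $\log n\,\log(1/p)$. Neither logarithm can be removed in that range, even when the engine being validated is exactly correct.

## References

Ahmadi-Javid, A., 2012. Entropic value-at-risk: A new coherent risk measure. *Journal of Optimization Theory and Applications* 155, 1105–1123.

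Audibert, J.-Y., Bousquet, O., 2007. Combining PAC-Bayesian and generic chaining bounds. *Journal of Machine Learning Research* 8, 863–889.

Błasiok, J., Lopatto, P., Luh, K., Marcinek, J., Rao, S., 2019. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices, in: *60th IEEE Symposium on Foundations of Computer Science*.

Burstein, W., Iosevich, A., Krause, B., 2026a. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568.

Burstein, W., Iosevich, A., Krause, B., 2026b. A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems. arXiv:2610.39025.

Fan, Z., n.d. Validation-calibrated risk-function ambiguity for minimax-regret portfolio optimization. Preprint.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

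Larsen, K.G., Schalburg, N., 2025. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407.

Lee, J., Park, S., Shin, J., 2020. Learning bounds for risk-sensitive learning, in: *Advances in Neural Information Processing Systems* 33. arXiv:2006.08138.

Li, X., Sha, Z., Jiang, J., Gao, J., Han, A., 2026. Nearly tight Rademacher bounds for sparsely activated neural networks. arXiv:2609.09130.

Littlestone, N., 1988. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2, 285–318.

Mak, W.-K., Morton, D.P., Wood, R.K., 1999. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters* 24, 47–56.

Mhammedi, Z., Guedj, B., Williamson, R.C., 2020. PAC-Bayesian bound for the conditional value at risk, in: *Advances in Neural Information Processing Systems* 33. arXiv:2006.14763.

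Montgomery-Smith, S.J., 1990. The distribution of Rademacher sums. *Proceedings of the American Mathematical Society* 109, 517–522.

Mulumudi, D.K., Manupriya, P., Aminian, G., Raj, A., 2026. On the generalization and robustness in conditional value-at-risk. arXiv:2602.18053.

Pisier, G., 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique, exposé 5.

Rockafellar, R.T., Uryasev, S., 2002. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance* 26, 1443–1471.

Talagrand, M., 1988. An isoperimetric theorem on the cube and the Kintchine–Kahane inequalities. *Proceedings of the American Mathematical Society* 104, 905–909.

Wang, Y., Gao, F., 2010. Deviation inequalities for an estimator of the conditional value-at-risk. *Operations Research Letters* 38, 236–239.
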